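# When Loss and Accuracy Scale Apart: Sketched Multiclass Softmax Regression at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how cross-entropy, excess classification error and teacher–student disagreement scale under full-batch gradient descent in sketched multiclass softmax regression. The laws hold jointly in sketch dimension, sample size, training horizon and the teacher's inverse temperature, including hard labels. They are two-sided up to constants and allow more parameters than samples. They reveal a threshold in teacher smoothness. Below it, excess loss and excess error have the same order at every temperature. Above it, sharp labels give them different exponents, which can have opposite signs. With noiseless labels and a slowly decaying input spectrum, there is a polynomially long phase in which test loss falls like $H^{-1/3}$ while test error grows as a power of the horizon $H$. Subexponentially many further steps do not recover the lost accuracy. Stopping at the smallest test loss, or allocating compute to minimize it, then gives a suboptimal error exponent.

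## 1 Introduction

Scaling laws are usually fitted to cross-entropy and then used to choose model size, data size and training time (Kaplan et al., 2020; Hoffmann et al., 2022). The resulting models are often judged by accuracy. Whether the two metrics recommend the same choices is therefore a basic question, and sketched linear regression (Lin et al., 2024; Paquette et al., 2024) has only one metric to offer.

Chen et al. (2026) introduced a model in which the question can be posed: a multiclass softmax student, trained by gradient descent (GD) on a Gaussian sketch of power-law inputs. They proved that excess cross-entropy and excess error have the same rate, and that disagreement is its square root. In their setting, all three metrics therefore recommend the same tuning. Their teacher has bounded logit variance, so its labels are noisy. It is also rough, in the sense that its weight norm diverges with the dimension.

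Sharp labels change the problem. The student's logits grow, learning is confined to thin layers around the decision boundaries, and the Hessian changes by unbounded factors during training. Liu et al. (2026) and Kühn et al. (2026) derived a one-third time law from this mechanism without a power-law spectrum. Spectral decay and softmax saturation have been presented as complementary explanations of scaling.

We prove one law containing both mechanisms, and show that their interaction can put loss and accuracy in conflict.

**Contributions.**

- **A joint law at every temperature.** Theorem 2 gives matching rates for the three metrics, with constants uniform over inverse temperatures $\beta\in[1,\infty]$. Its sample requirement depends on the number of learned directions, and only logarithmically on the remaining width.
- **Opposite scaling of loss and accuracy.** For smooth teachers with hard labels, test loss can improve polynomially while test error worsens polynomially (Corollary 3). The damage persists at later times (Theorem 4).
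- **Metric-dependent tuning.** The optimal stopping time and compute allocation have different exponents for the two metrics (Corollary 5). Cross-entropy measured after temperature scaling always has the order of the excess error (Proposition 1).

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius. Constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $\Omega(\cdot)$ depend only on the number of classes and the constants in Assumptions 1–3. They never depend on $M,N,T,\beta$ or the ambient dimension. For symmetric matrices, $\asymp$ refers to the Loewner order. For a vector $h\in\mathbb R^C$ we write $h_{cd}=h_c-h_d$. For a matrix $E$, $E_{cd}$ is the difference of rows $c$ and $d$.

## 2 Preliminaries

The number of classes $C\ge2$ is fixed, and $p(h)=\operatorname{softmax}(h)$. All parameter matrices have $C$ rows, and their columns lie in $\mathbf 1^\perp$.

### 2.1 Teacher model and sketched observations

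The input is $x=\Sigma^{1/2}g$ with $g\sim\mathcal N(0,I_{d_0})$. The teacher's scores are $A_*x=Qg$, normalized so that $\|Q\|=1$. The label $y\in\{1,\dots,C\}$ is drawn from
$$p^*=p(\beta Qg),\qquad \beta\in[1,\infty].$$
For $\beta=\infty$ this means $y=\arg\max_c(Qg)_c$.

The sketch $S\in\mathbb R^{M\times d_0}$ has independent $\mathcal N(0,1/M)$ entries, and $d_0\ge2M$. The learner sees $N$ independent pairs $(z_i,y_i)$, where $z=Sx=Bg$ and $B=S\Sigma^{1/2}$.

### 2.2 Student and optimization procedures

A student $V\in\mathbb R^{C\times M}$ has logits $Vz=Ag$, with $A=VB$. Put
$$R(A)=\mathbb E[-\log p_y(Ag)],\quad \mathcal R(V)=R(VB),\quad \ell_i(V)=-\log p_{y_i}(Vz_i),\quad \widehat{\mathcal R}=\frac1N\sum_i\ell_i .$$
Empirical and population GD start at zero and use deterministic steps $0<\eta_t\le\eta_0$:
$$V_{t+1}=V_t-\eta_t\nabla\widehat{\mathcal R}(V_t),\qquad \bar V_{t+1}=\bar V_t-\eta_t\nabla\mathcal R(\bar V_t).$$
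Here $\eta_0\le1$ is a sufficiently small constant. The horizon is $H_t=\sum_{s<t}\eta_s$, and $H=H_T$.

### 2.3 Population risk and evaluation

Let $R^*=R(\beta Q)$, with $R^*=0$ for $\beta=\infty$. The three metrics are:

- the excess cross-entropy $\mathcal E_{\rm CE}(V)=\mathcal R(V)-R^*$;
- the excess error $\mathcal E_{01}(V)$, the misclassification probability of $\arg\max Vz$ minus that of $\arg\max Qg$;
- the disagreement $D(V)=\Pr(\arg\max Vz\ne\arg\max Qg)$.

For hard labels, $\mathcal E_{\rm CE}$ is the test loss and $\mathcal E_{01}=D$ is the test error.

### 2.4 Radial–angular decomposition

Write $A=A^\parallel Q+A^\perp$, where $A^\parallel=\langle A,Q\rangle$. For $A\neq0$, let $\theta(A)=\|A/\|A\|-Q\|$. Decisions depend on the direction of $A$ alone, while cross-entropy also depends on its length.

## 3 Main Results

### 3.1 Assumptions and interpretations

Let $\Sigma v_j=\lambda_jv_j$ be the eigendecomposition of $\Sigma$.

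**Assumption 1 (Covariance).** $\lambda_j\asymp j^{-a}$ with $a>1$.

**Assumption 2 (Source).** $\|Qv_j\|^2\asymp j^{-b}$ with $1<b<2a+1$ and $b\ne a+1$.

**Assumption 3 (Nondegenerate contrasts).** $QQ^\top\succeq\kappa I$ on $\mathbf 1^\perp$, for a fixed $\kappa>0$.

We call the teacher *rough* if $b<a+1$ and *smooth* if $b>a+1$. Smooth teachers are those with $\|A_*\|\asymp1$. Chen et al. (2026) treat rough teachers with $\beta\asymp1$.

**Spectral interpretation.** Put $q=(b-1)/a$ and $\bar q=\min\{q,1\}$, and define
$$\rho=\min\Big\{\beta,\ M^{a\bar q/2},\ (1+H)^{\frac{\bar q}{2+\bar q}}\Big\},\qquad k=\min\Big\{M,\ \Big(\frac{1+H}{\rho}\Big)^{1/a}\Big\}.\tag{1}$$
We will see that $\rho$ is the size of the student's logits. Only a fraction $1/\rho$ of the inputs lie close enough to a boundary to produce a gradient. This slows spectral learning by the factor $\rho$ and leaves $k$ learned directions. The angular error has scale $\Theta$, where
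$$\Theta^2=\underbrace{k^{1-b}}_{\text{unlearned signal}}+\underbrace{\frac{k^{1-a}}{M}}_{\text{sketch distortion}}+\underbrace{\frac{k}{\rho N}}_{\text{sampling}} .\tag{2}$$

**High-probability sketch event.** Let $k_0\le M$ be any sufficiently large integer. Lemma A.1 defines an event $\mathcal G$, depending only on $S$ and $k_0$, of probability $1-e^{-\Omega(k_0)}$. Throughout, we condition on $S\in\mathcal G$ and consider parameters with $k\ge k_0$. Expectations of the metrics are over the training sample.

### 3.2 Population and full-batch GD scaling

We first relate the metrics to the angle, for any student.

**Proposition 1 (Metric transfer).** Under Assumption 3, for every $V$ with $VB\ne0$ and $\theta=\theta(VB)$,
$$D(V)\asymp\theta,\qquad \mathcal E_{01}(V)\asymp\min\{\theta,\beta\theta^2\}\asymp\inf_{\sigma>0}\mathcal E_{\rm CE}(\sigma V).$$

Thus any gap in order between loss and error comes from the scale of the logits. The main theorem determines both the scale and the angle along GD.

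**Theorem 2 (Scaling at every temperature).** Let Assumptions 1–3 hold, put $\Lambda=\log(M+N+T)$, and suppose
$$N\ge\rho\,k\,\Lambda^{26}.\tag{3}$$
Then
$$\boxed{\ \mathbb E D(V_T)\asymp\Theta,\qquad \mathbb E\,\mathcal E_{01}(V_T)\asymp\min\{\Theta,\beta\Theta^2\}.\ }$$
Moreover, there are constants $c_*,C_*>0$ such that
$$\boxed{\ \mathbb E\,\mathcal E_{\rm CE}(V_T)\asymp\begin{cases}\min\{\Theta,\beta\Theta^2\}&\text{for rough teachers},\\ H^{-1/3}+M^{-a/2}&\text{for smooth teachers with }H\le c_*\beta^3,\\ \min\{\Theta,\beta\Theta^2\}&\text{for smooth teachers with }H\ge C_*\beta^3\log H.\end{cases}\ }$$
The same statements hold for $\bar V_T$, without condition (3) and without the last term of (2).

For $\beta\asymp1$ and a rough teacher, these are the rates of Chen et al. (2026). They require $N\gg M^2\log^3(N+T)/k$. Condition (3) saves a factor $(M/k)^2$ and allows $M\gg N$, at the price of a higher power of the logarithm, which we have not optimized. It asks that the $N/\rho$ points near the boundaries outnumber the $k$ learned directions.

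For hard labels and a rough teacher, all three metrics have order $M^{-(b-1)/2}+H^{-q/(2+q)}$. The time exponent is smaller than both the spectral exponent $q$ and the softmax exponent $1/3$.

For a smooth teacher with large $M$ and $N$, the window $\beta^{3/q}\le H\le c_*\beta^3$ has three distinct time exponents:
$$\mathbb E\,\mathcal E_{\rm CE}\asymp H^{-1/3},\qquad \mathbb ED\asymp H^{-q/3},\qquad \mathbb E\,\mathcal E_{01}\asymp\beta H^{-2q/3}.$$

**Proof sketch.** Population GD stays within bounded distance of the teacher ray. There the curvature is $\rho^{-3}$ along the ray and $\rho^{-1}$ across it. Risk comparisons locate the iterate only to angular precision $1/\rho$, which for smooth teachers is much coarser than $\Theta$. To see below that scale, we prove that the Hessian changes at relative rate $O(1/H_t)$ along the path. This gives sharp bias bounds and a smoothing estimate for the time-dependent linearization. A leave-one-out induction then compares empirical GD with that linearization. For the variance lower bound, we use that the leading modes have nearly stopped moving, so their displacement must balance the sampling noise in the gradient.

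### 3.3 Further implications

In this subsection $\beta=\infty$, the teacher is smooth, and the step size is a fixed constant, so $H\asymp T$. We take $k_0=N^{o(1)}$.

**Corollary 3 (Loss falls while error rises).** Suppose $M\ge N$ and $1+H\le(N/\Lambda^{26})^{3a/(a+2)}$. Then
$$\mathbb E\,\mathcal E_{\rm CE}(V_T)\asymp H^{-1/3},\qquad \mathbb E\,\mathcal E_{01}(V_T)\asymp H^{-\frac{b-1}{3a}}+\frac{H^{\frac{2-a}{6a}}}{\sqrt N}.$$
If $a<2$, the error grows as a power of $H$ from $H=N^{3a/(2b-a)}$ to the end of this range.

The mechanism is visible in (2). The variance $k/(\rho N)$ grows when new directions are fitted faster than the logits sharpen. The loss does not register this, because it is dominated by underconfidence. The next result covers horizons beyond condition (3).

**Theorem 4 (No later recovery).** Let $N\to\infty$ with $\Lambda=N^{o(1)}$ and $H\ge N^{3a/(a+2)-o(1)}$. Then, with probability tending to one,
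$$\mathcal E_{01}(V_T)\ge N^{-a/(a+2)-o(1)}.$$

**Corollary 5 (Metric-dependent tuning).**

(i) *Stopping.* Let $a<2$ and $M\ge N$, and consider deterministic horizons with $\Lambda=N^{o(1)}$. The best expected test loss is $N^{-a/(a+2)+o(1)}$. Every horizon attaining this rate has expected test error $N^{-a/(a+2)+o(1)}$. Stopping at $H\asymp N^{3a/(2b-a)}$ gives the polynomially smaller error $\asymp N^{-(b-1)/(2b-a)}$.

(ii) *Compute.* Let $a>1$. Among triples satisfying (3) with $MNT\le\mathcal C$, the optimal choices have the following exponents in $\mathcal C$.

| Target | $M$ | $N$ | $T$ | Test loss | Test error |
|---|---|---|---|---|---|
| Loss | $\frac1{2(a+1)}$ | $\frac{a+2}{4(a+1)}$ | $\frac{3a}{4(a+1)}$ | $-\frac a{4(a+1)}$ | $-\frac a{4(a+1)}$ |
| Error | $\frac{b-a}{2b}$ | $\frac{2b-a}{4b}$ | $\frac{3a}{4b}$ | $-\frac a{4b}$ | $-\frac{b-1}{4b}$ |

Accuracy favors a wider model, more data and shorter training. As an example of (i), take $a=6/5$ and $b=3$. Between $H=N^{3/4}$ and $H\approx N^{9/8}$, the loss improves from $N^{-1/4}$ to about $N^{-3/8}$, while the error worsens from $N^{-5/12}$ to about $N^{-3/8}$.

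## 4 Related Work

**Sketched scaling laws.** The model is that of Chen et al. (2026), which builds on Lin et al. (2024). We also take several tools from Chen et al.: the Stein form of the gradient, the modewise bias lower bound, ridge comparators with their Tauberian step, and the rigidity and boundary-patch arguments for decision geometry. A distortion term of the form $k^{1-a}/M$ appears for linear regression in Paquette et al. (2024).

**Softmax saturation.** Liu et al. (2026) derive the one-third law under an aligned-student ansatz. Kühn et al. (2026) study online SGD on isotropic inputs in a thermodynamic limit. They identify the boundary layers and show that annealing separates the loss and error exponents, with both quantities still decreasing. The reversal in Corollary 3 comes from reusing a finite sample under a power-law spectrum.

**Logistic regression with large signal.** Hsu and Mazumdar (2024), Chardon et al. (2024), and Chen and Mazumdar (2026) track the inverse temperature in finite-dimensional binary models. The two curvature scales are known there, and Lemma B.1 is a multiclass version, used in the spirit of self-concordance (Bach, 2010). Wu et al. (2025) give upper bounds for early-stopped binary GD and ask for its true bias–variance trade-off. The leave-one-out technique follows Ma et al. (2020).

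**Noiseless classification.** Cui et al. (2022) predict the maximum-margin error exponents $(b-1)/(b+1)$ for rough teachers and $a/(a+2)$ for smooth ones. Theorem 2 gives these exponents for GD at the largest horizon allowed by (3). For smooth teachers with $a<2$, earlier iterates do better.

**Calibration.** Test loss can rise while accuracy improves (Guo et al., 2017; Soudry et al., 2018). Corollary 3 exhibits the opposite conflict. Berta et al. (2025) propose stopping by temperature-scaled loss, and Proposition 1 shows that this criterion has the order of the excess error in the present model.

## 5 Conclusion

Excess loss and excess error share a scaling law for rough teachers. For smooth teachers with sharp labels they need not, and optimizing one can give the wrong exponent for the other.

Several cases remain open. We do not treat $b=a+1$ or $b\ge2a+1$, or the cross-entropy of smooth teachers in the window $c_*\beta^3<H<C_*\beta^3\log H$. Beyond condition (3), we prove only the lower bound of Theorem 4. The proofs use Gaussian inputs and a fixed number of classes, and we report no experiments.

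---

# Supplementary Material

## A Gaussian-Sketch Estimates

We use the usual singular-value bounds for Gaussian matrices and two further standard facts.

- **(G1)** If $\Gamma$ has $n$ independent standard Gaussian columns, then $\|\Xi\Gamma\|_{\rm op}\le\|\Xi\|+\|\Xi\|_{\rm op}(\sqrt n+x)$ with probability at least $1-e^{-x^2/2}$.
- **(G2)** If $n$ independent Gaussian vectors each have second moment at least $m$, their squared norms sum to $\Omega(nm)$ with probability $1-e^{-\Omega(n)}$. This follows from the Paley–Zygmund and Chernoff inequalities.

Put $W=BB^\top$, $\widehat\Sigma=B^\top B$ and $\hat V_v=QB^\top(W+v)^{-1}$. The matrix $\hat V_v$ attains the minimum in
$$\mathsf K(v)=\min_V\{\|VB-Q\|^2+v\|V\|^2\}=v\operatorname{tr}[Q(\widehat\Sigma+v)^{-1}Q^\top].$$
Define also
$$\mathsf L(v)=\|Q-\hat V_vB\|^2=\|vQ(\widehat\Sigma+v)^{-1}\|^2,\qquad \mathsf F(v)=\|Q\mathbf 1_{[0,v]}(\widehat\Sigma)\|^2,\qquad \Delta(n)=n^{1-b}+\frac{n^{1-a}}M .$$
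The functions $\mathsf K,\mathsf L,\mathsf F$ are nondecreasing, and $\mathsf F(0)=\min_V\|VB-Q\|^2$.

**Lemma A.1 (Sketch event).** The following event $\mathcal G$ has probability $1-e^{-\Omega(k_0)}$.

(a) $\widehat\Sigma+v\asymp\Sigma+v$ for all $v\ge M^{-a}$.

(b) $\mathsf F(0)\asymp M^{-a\bar q}$, and $\mathsf K(v)\asymp(v+M^{-a})^{\bar q}$ for $0<v\le1$.

(c) $\mathsf L(n^{-a})\asymp\mathsf F(n^{-a})\asymp\Delta(n)$ for $k_0\le n\le M$.

*Proof.* Work in the eigenbasis of $\Sigma$. A subscript $I$ selects the columns in $I$.

(a) With probability $1-e^{-\Omega(M)}$, the first $\lfloor M/4\rfloor$ columns of $S$ have singular values $\asymp1$. By (G1), the remaining columns of $B$ have operator norm $O(M^{-a/2})$. The triangle inequality in both directions gives $\|Bx\|^2+v\|x\|^2\asymp x^\top(\Sigma+v)x$.

(b) For $v\ge M^{-a}$, part (a) gives $\mathsf K(v)\asymp\sum_jvj^{-b}/(j^{-a}+v)\asymp v^{\bar q}$. Since $\mathsf F(0)\le\mathsf K(v)$, it remains to bound $\mathsf F(0)$ from below.

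Let $I=\{M/2<j\le2M\}$ and $\tilde Q=(Q\Sigma^{-1/2})_I$. With probability $1-e^{-\Omega(M)}$, the singular values of $S_I$ are $\asymp1$, and each row of $\tilde Q$ has a constant fraction of its norm outside the uniformly random row space of $S_I$. Then $\|\tilde Q-VS_I\|\gtrsim\|\tilde Q\|$ for every $V$. By the triangle inequality, also $\|\tilde Q-VS_I\|\gtrsim\|VS_I\|\gtrsim\|V\|$. Hence
$$\|Q-VB\|^2\gtrsim M^{1-b}+M^{-a}\|V\|^2 .$$
As $\|B\|_{\rm op}\lesssim1$, either $\|V\|\gtrsim1$ or $\|Q-VB\|\ge1/2$. This proves (b).

(c) Fix an integer $n\in[k_0,M]$ and let $v=n^{-a}$. For a row $f$ of $Q$, put $f_0=v(\Sigma+v)^{-1}f$, $f_1=v(\widehat\Sigma+v)^{-1}f$ and $x=\Sigma^{1/2}f_0$. Direct summation gives $\|f_0\|^2\lesssim n^{1-b}$, using $b<2a+1$, and $\|x\|^2\lesssim v^{1+\bar q}$. Since $(\widehat\Sigma+v)(f_1-f_0)=(\Sigma-\widehat\Sigma)f_0$, part (a) gives
$$\|f_1-f_0\|^2\lesssim v^{-1}\|\Xi(S^\top S-I)x\|^2,\qquad \Xi=(\Sigma+v)^{-1/2}\Sigma^{1/2}.$$
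Here $\|\Xi\|_{\rm op}\le1$ and $\|\Xi\|^2\lesssim n$. For a unit vector $w$,
$$(S^\top S-I)w=(\|Sw\|^2-1)w+M^{-1/2}\|Sw\|\,g',$$
where $g'$ is standard Gaussian on $w^\perp$. So $\|f_1-f_0\|^2\lesssim nv^{\bar q}/M\lesssim\Delta(n)$ with probability $1-e^{-\Omega(n)}$. Thus $\mathsf L(v)\lesssim\Delta(n)$.

For the lower bound, let $I=\{n/2<j\le n\}$. Let $W'$ and $\hat V'$ be the versions of $W$ and $\hat V_v$ with the columns in $I$ deleted. The normal equations give
$$(Q-\hat V_vB)_I\,\big[\mathrm{Id}+B_I^\top(W'+v)^{-1}B_I\big]=Q_I-\hat V'B_I .$$
The bracket has bounded norm by (a). Given $\hat V'$, the columns on the right are independent Gaussian vectors with second moments $\asymp n^{-b}+n^{-a}\|\hat V'\|^2/M$. The deleted ridge problem has value at most $\mathsf K(v)$, which is small, so $\|\hat V'\|\gtrsim1$. Fact (G2) gives $\mathsf L(v)\gtrsim\Delta(n)$. A union bound and monotonicity cover all real $n\in[k_0,M]$.

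Finally, comparing the spectral filters gives $\mathsf F(v)\le4\mathsf L(v)$ and, for $m\ge1$,
$$\mathsf L(m^{-a}v)\le\mathsf F(v)+4m^{-2a}\mathsf L(v).$$
We have $\Delta(mn)\ge m^{1-\max(a,b)}\Delta(n)$ and $\max(a,b)-1<2a$. A large constant $m$ therefore gives $\mathsf F(v)\gtrsim\Delta(n)$ when $mn\le M$. When $mn>M$, use $\mathsf F(v)\ge\mathsf F(0)\asymp\Delta(M)$. ∎

On $\mathcal G$, the $j$th eigenvalue of $W$ is $O(j^{-a})$. It is $\asymp j^{-a}$ for $j\le2c_1M$, with a small constant $c_1$. We choose $\eta_0$ so that $\eta_0\|W\|_{\rm op}\le1/4$. Two consequences will be used. First,
$$\operatorname{tr}[W(W+v)^{-1}]\lesssim\min\{M,v^{-1/a}\}\qquad(0<v\le1).\tag{A.1}$$
Second, for any logit matrix $A$ and integer $2C\le n\le c_1M$, there is $X\in\mathbb R^{M\times n}$ with
$$X^\top WX=I_n,\qquad\|X\|_{\rm op}^2\lesssim n^a,\qquad QB^\top X=AB^\top X=0.\tag{A.2}$$
To construct it, impose the linear constraints within the top $2n$ eigenvectors of $W$. The vector $X^\top z$ is then standard Gaussian and independent of $(Qg,Ag,y)$.

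## B Softmax and Decision Geometry

### B.1 Boundary patches

Put $m_{cd}=(Qg)_{cd}$ and $t_{cd}(E)=\operatorname{dist}(E_{cd},\mathbb RQ_{cd})$. We have $\sum_{c<d}\|E_{cd}\|^2=C\|E\|^2$, and the rigidity estimate of Chen et al. (2026):
$$\max_{c\ne d}t_{cd}(E)\asymp\|E^\perp\|.\tag{B.1}$$
To verify it, let $t$ be the maximum and write $E_{cd}=\alpha_{cd}Q_{cd}+O(t)$. For distinct $c,d,e$, we have $E_{cd}+E_{de}=E_{ce}$, and $Q_{cd},Q_{de}$ are uniformly linearly independent. So all the $\alpha_{cd}$ agree up to $O(t)$, and $\|E^\perp\|\lesssim t$. The reverse bound is immediate.

For $0<\epsilon\le1$, define the patch
$$\mathcal P_{cd}(\epsilon)=\{|m_{cd}|\le\epsilon,\ m_{ce}\in[2,3]\text{ for all }e\ne c,d\}.$$
By Assumption 3, $(m_{ce})_{e\ne c}$ is a uniformly nondegenerate Gaussian vector. It is independent of the component $g^\circ$ of $g$ in $\ker Q$. On the patch, the law of $g$ is therefore comparable to $\epsilon\,\mathbb P_\epsilon$. Under $\mathbb P_\epsilon$, the $m_{ce}$ are independent and uniform on their intervals, and $g^\circ$ is an independent Gaussian.

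Write $(Eg)_{cd}=\alpha m_{cd}+Y$, where $Y$ is linear in the other coordinates. Then $|\alpha|\lesssim\|E\|$, and the coefficients of $Y$ have norm $\asymp t_{cd}(E)$. The density of a sum of independent variables is bounded by the largest value of the density of any one summand. Hence, with $\mathbb P_\epsilon$-probability at least $3/4$,
$$|Y|\gtrsim t_{cd}(E)\qquad\text{and}\qquad|(Eg)_{cd}|\gtrsim t_{cd}(E)+\epsilon\|E_{cd}\|.\tag{B.2}$$

### B.2 Curvature near the teacher ray

In this appendix $\rho\ge1$ is arbitrary. For a constant $L\ge1$, define a convex tube and a norm:
$$\mathcal T(\rho,L)=\{\sigma Q+F:\ \rho/L\le\sigma\le L\rho,\ \|F\|\le L\},\qquad |E|_\rho^2=\|E^\perp\|^2+(E^\parallel/\rho)^2 .$$
Constants may depend on $L$. For $A=\sigma Q+F$ in the tube, let $p=p(Ag)$ and
$$\omega_{cd}=\exp\big(-\rho|m_{cd}|/L+|(Fg)_{cd}|\big).$$
Then $p_cp_d\le e^{-|(Ag)_{cd}|}\le\omega_{cd}$. If $\rho\le\beta$, also $p_c^*p_d\le\omega_{cd}$: bound $p_d$ when $m_{cd}\ge0$, and $p^*_c$ otherwise.

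For fixed $n\ge0$, any $x\ge0$ and any matrix $\Xi$,
$$\mathbb E\big[\omega_{cd}\,(x\rho|m_{cd}|+\|\Xi g\|)^n\big]\lesssim\rho^{-1}(x+\|\Xi\|)^n.\tag{B.3}$$
Indeed, given $m_{cd}=m$, the expectation is at most a constant times $(x+\|\Xi\|)^n(1+\rho|m|)^ne^{-\rho|m|/L+O(|m|)}$. The Gaussian density of $m$ absorbs $e^{O(|m|)}$, and integration gives (B.3).

**Lemma B.1 (Tube geometry).** Let $A\in\mathcal T(\rho,L)$ and $J(A)=\mathbb E[\operatorname{diag}p-pp^\top]$.

(a) $\nabla^2R(A)[E,E]\asymp\rho^{-1}|E|_\rho^2$ and $|\nabla^3R(A)[E_1,E_2,E_3]|\lesssim\rho^{-1}\prod_i|E_i|_\rho$.

(b) $J(A)\asymp\rho^{-1}I$ on $\mathbf 1^\perp$, and $\|\nabla J(A)[E]\|\lesssim\rho^{-1}|E|_\rho$.

(c) $R(A)\ge\mathbb E(1-p_y)^2\gtrsim1/\rho$. If $\rho\le\beta$, then $R(A)\lesssim1/\rho$.

*Proof.* The Hessian of log-sum-exp is the form $h\mapsto\sum_{c<d}p_cp_dh_{cd}^2$. Its third derivative at $(h^1,h^2,h^3)$ is a joint central moment under $p$. By Hölder and Jensen, it is at most $\prod_i(\sum_{c,d}p_cp_d|h^i_{cd}|^3)^{1/3}$ in absolute value. Since $(Eg)_{cd}=E^\parallel m_{cd}+(E^\perp g)_{cd}$, (B.3) and Hölder give the upper bounds in (a) and (b).

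On $\mathcal P_{cd}(1/\rho)$, Markov's inequality gives $\|Fg\|\lesssim1$ with $\mathbb P_{1/\rho}$-probability at least $3/4$. On that event $p_c,p_d\gtrsim1$. Intersect with (B.2), sum over pairs and use (B.1). This gives the lower bounds in (a) and (b). Since $1-p_y\ge p_1p_2$, it also gives the lower bound in (c).

Finally, $R(A)\le\sum_{c\ne d}\mathbb E[p_c^*\log(1+e^{-(Ag)_{cd}})]$. For $\rho\le\beta$, splitting on the sign of $m_{cd}$ bounds each integrand by $(1+L\rho|m_{cd}|)\,\omega_{cd}$. Apply (B.3). ∎

In particular $R^*\lesssim1/\beta$. For finite $\beta$ we have $\nabla R(\beta Q)=0$. With $x=|A-\beta Q|_\beta$, it follows that
$$R(A)-R^*\asymp x^2/\beta\ \text{ on }\mathcal T(\beta,L),\qquad R(A)-R^*\gtrsim\min\{x,x^2\}/\beta\ \text{ for all }A.\tag{B.4}$$
The second bound uses convexity and the inclusion $\{x\le1/2\}\subset\mathcal T(\beta,2)$.

**Lemma B.2 (The gradient controls the angle).** There is $\rho_0=\rho_0(L)$ such that $\|A^\perp\|\lesssim\rho\|\nabla R(A)\|$ whenever $\rho\ge\rho_0$ and $A\in\mathcal T(\rho,L)$.

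*Proof.* Let $\Gamma(\sigma)=\mathbb E[p(\sigma Qg)g^\top]$, so that $\nabla R(\sigma Q)=\Gamma(\sigma)-\Gamma(\beta)$. For $v\in\mathbf 1^\perp$, let $\psi(v)=\mathbb E[\mathbf e_{\arg\max(Qg+v)}\,g^\top]$. Only the component of $g$ in the row space of $Q$ contributes. Shifting that component moves all derivatives onto a Gaussian kernel, so $\psi$ has bounded second derivatives.

The Gumbel-max identity gives $\Gamma(\sigma)=\mathbb E\psi(\gamma/\sigma)$, where $\gamma$ is an i.i.d. Gumbel vector projected onto $\mathbf 1^\perp$. As $\mathbb E\gamma=0$, for $\sigma\ge1$,
$$\|\Gamma'(\sigma)\|=\sigma^{-2}\big\|\mathbb E(\nabla\psi(\gamma/\sigma)-\nabla\psi(0))[\gamma]\big\|\lesssim\sigma^{-3}.$$
Lemma B.1(a) gives $\langle\Gamma'(\sigma),Q\rangle\gtrsim\sigma^{-3}$. Integrating between $\sigma$ and $\beta$ yields $\|\nabla R(\sigma Q)\|\lesssim|\langle\nabla R(\sigma Q),Q\rangle|$.

Take $\sigma=A^\parallel$, which is $\asymp\rho$ for large $\rho_0$. The segment from $\sigma Q$ to $A$ lies in the tube, so
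$$|\langle\nabla R(A)-\nabla R(\sigma Q),Q\rangle|\lesssim\rho^{-2}\|A^\perp\|,\qquad \langle\nabla R(A)-\nabla R(\sigma Q),A^\perp\rangle\gtrsim\rho^{-1}\|A^\perp\|^2 .$$
Combining these bounds gives $\|A^\perp\|\lesssim\rho\|\nabla R(A)\|+\rho^{-1}\|A^\perp\|$. The last term is absorbed for $\rho\ge\rho_0$. ∎

### B.3 Proof of Proposition 1

We also prove the coercivity bound
$$R(A)\gtrsim\|A\|\,\theta(A)^2+(1+\|A\|)^{-1}.\tag{B.5}$$

*Decision upper bounds.* Normalize $\|A\|=1$. We may assume that $\theta$ is small. If the teacher chooses $c$ and the student chooses $d\ne c$, then $|m_{cd}|\le|((A-Q)g)_{cd}|$. Regressing the right side on $m_{cd}$ gives $|m_{cd}|\le2|Y'|$, where $Y'$ is an independent Gaussian of standard deviation $O(\theta)$. This event has probability $O(\theta)$, and the integral of $|m_{cd}|$ over it is $O(\theta^2)$. The regret $p^*_c-p^*_d$ is at most $\min\{1,\beta|m_{cd}|\}$. Both upper bounds follow.

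*Decision lower bounds.* We find an event of probability $\gtrsim\theta$ with two properties. The teacher's top class leads all others by $\gtrsim\theta$, and the student ranks it below some other class by $\gtrsim\theta$.

If $\|A+Q\|$ is below a small constant, take the event that $m_{1e}\in[2,3]$ for all $e\ne1$ and $\|(A+Q)g\|\le1/2$. Otherwise $\|A^\perp\|=\theta\|A+Q\|/2\asymp\theta$, and (B.1) gives a pair with $t_{cd}(A)\gtrsim\theta$. Write $(Ag)_{cd}=\alpha m_{cd}+Y$ and let $\epsilon$ be a small multiple of $\theta$. Take the part of $\mathcal P_{cd}(\epsilon)$ on which $|Y|\gtrsim\theta$, $|m_{cd}|\ge\epsilon/2$ and $Ym_{cd}<0$. By (B.2) and independence under $\mathbb P_\epsilon$, it has probability $\gtrsim\theta$.

The teacher's top class has probability at least $1/C$. So this event gives $D\gtrsim\theta$, $\mathcal E_{01}\gtrsim\theta\min\{1,\beta\theta\}$, and $R(\sigma A)\gtrsim\sigma\theta^2$ for all $\sigma>0$. The last bound proves (B.5) for $\sigma A$ when $\sigma\theta\ge1$. When $\sigma\theta<1$, we have $\sigma A\in\mathcal T(1+\sigma,2)$, and Lemma B.1(c) supplies the remaining term.

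*Temperature scaling.* The case $\theta=0$ follows by letting $\sigma\to\beta$. If $0<\beta\theta\le1$, take $\sigma=\beta$; then (B.4) gives excess risk $O(\beta\theta^2)$. If $\beta\theta>1$, take $\sigma=\max\{1,1/\theta\}$; then Lemma B.1(c) gives risk $O(\theta)$.

Conversely, (B.5) gives $R(\sigma A)\gtrsim\theta$ for every $\sigma$. Since $R^*\lesssim1/\beta$, this suffices when $\beta\theta$ exceeds a large constant. Otherwise, use (B.4) and $|\sigma A-\beta Q|_\beta\gtrsim\min\{1,\beta\theta\}$. ∎

## C Population Gradient Descent

Put $\tau_t=1+H_t$. Let $\rho_t$ be given by (1) with $H_t$ in place of $H$, and let $u_t=\rho_t/\tau_t\le1$. Symbols without a subscript refer to $t=T$. The sequence $\rho_t$ is nondecreasing, $u_t$ is nonincreasing, and $\tau_s\asymp\tau_t$ implies $\rho_s\asymp\rho_t$. By (1) and Lemma A.1(b),
$$\rho_t^{-2}\asymp\beta^{-2}+\mathsf K(u_t).\tag{C.1}$$

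For GD on a smooth convex function $f$, with steps at most the inverse smoothness constant,
$$\|V_{t+1}-U\|^2\le\|V_t-U\|^2+2\eta_t(f(U)-f(V_{t+1})).$$
Summing and using descent gives the standard comparator inequality (see Wu et al., 2025):
$$f(V_t)+\frac{\|V_t-U\|^2}{2(H_t-H_s)}\le f(U)+\frac{\|V_s-U\|^2}{2(H_t-H_s)}\qquad(s<t).\tag{C.2}$$
Write $\bar A_t=\bar V_tB$.

**Lemma C.1 (Localization and slow variation).** There is a constant $L$ such that, for all $t$,
$$\bar A_t\in\mathcal T(\rho_t,L),\qquad|\bar A_{t+1}-\bar A_t|_{\rho_t}\lesssim\eta_t/\tau_t .$$

*Proof.* The gradient is bounded, so both claims are immediate for $\tau_t\le20$. Assume $\tau_t>20$.

*Localization.* Take $U=\rho_t\hat V_{u_t}$. By (C.1), $\|UB-\rho_tQ\|\lesssim1$ and $\|U\|^2\lesssim1/u_t$. Lemma B.1(c) and (C.2) give
$$R(\bar A_t)\lesssim1/\rho_t,\qquad u_t\|\bar V_t\|^2\lesssim1.$$
Put $n=\|\bar A_t\|$ and $\theta=\theta(\bar A_t)$. By (B.5), $1+n\gtrsim\rho_t$ and $n\theta^2\lesssim1/\rho_t$.

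We claim that $n\lesssim\rho_t$. If $\mathsf K(u_t)\le\beta^{-2}$, then $\rho_t\asymp\beta$ and (B.4) proves the claim. Otherwise $\mathsf K(u_t)\asymp\rho_t^{-2}$. For $n\ge\rho_t$, inserting $\bar V_t/n$ in the ridge problem gives
$$\mathsf K(u_t)\le\theta^2+u_t\|\bar V_t\|^2/n^2\lesssim1/(n\rho_t),$$
and the claim follows again. Thus $1+n\asymp\rho_t$ and $\|\bar A_t-(1+n)Q\|\le1+n\theta\lesssim1$.

*Slow variation.* Let $f_s=\nabla\mathcal R(\bar V_s)$, and let $\bar G_s$ be the average Hessian on the segment from $\bar V_s$ to $\bar V_{s+1}$. Put $h_s=\langle f_s,\bar G_sf_s\rangle$. Then
$$f_{s+1}=(I-\eta_s\bar G_s)f_s,\qquad\|f_{s+1}\|^2\le\|f_s\|^2-\eta_sh_s .$$
Choose $t_0,t_1$ with $\tau_{t_0}\in[\tau_t/5,\tau_t/4]$ and $\tau_{t_1}\in[\tau_t/2,2\tau_t/3]$. Descent gives $\sum_{s\ge t_0}\eta_s\|f_s\|^2\le2R(\bar A_{t_0})\lesssim1/\rho_t$. Gradient norms are nonincreasing, so
$$\sum_{s=t_1}^t\eta_sh_s\le\|f_{t_1}\|^2\lesssim\frac1{\rho_t\tau_t}.\tag{C.3}$$
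The iterates from $t_0$ to $t+1$ lie in one tube, so $h_s\asymp\rho_t^{-1}|f_sB|^2_{\rho_t}$. Let $l_s=\eta_s|f_sB|_{\rho_t}$. Cauchy–Schwarz and (C.3) give $\sum_{s=t_1}^tl_s\lesssim1$.

By Lemma B.1(a), $\bar G_{s+1}\preceq(1+O(l_s+l_{s+1}))\bar G_s$. Also $\langle f_{s+1},\bar G_sf_{s+1}\rangle\le h_s$. Multiplying these bounds shows that $h_t\lesssim h_s$ for $t_1\le s\le t$. Now (C.3) gives $h_t\lesssim1/(\rho_t\tau_t^2)$, which is the claim. ∎

**Lemma C.2 (Angular bias).** We have $\bar A_T^\parallel\asymp\rho$ and $\|\bar A_T^\perp\|^2\asymp\rho^2\Delta(k)$. The upper bound also holds for $\|\bar A_t^\perp\|^2$ whenever $\tau/2\le\tau_t\le\tau$.

*Proof.* Gaussian integration by parts gives $\nabla R(A)=J(A)A-J_*Q$. Here $J_*Q=\mathbb E[p^*g^\top]$ with $\|J_*\|\lesssim1$, because $p^*$ depends only on $Qg$.

Let $\widehat\Sigma w=\mu w$ with $\|w\|=1$. Put $J_t=J(\bar A_t)$, $x_t=\bar A_tw$ and $\gamma_t=\nabla R(\bar A_t)w$. Since $\bar A_{t+1}=\bar A_t-\eta_t\nabla R(\bar A_t)\widehat\Sigma$,
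$$x_{t+1}=(I-\eta_t\mu J_t)x_t+\eta_t\mu J_*Qw,\qquad \gamma_{t+1}=(I-\eta_t\mu J_t)\gamma_t+(J_{t+1}-J_t)x_{t+1}.$$
By Lemma B.1(b), the common factor has norm at most $1-\Omega(\eta_t\mu/\rho)$ on $\mathbf 1^\perp$. The first recursion gives
$$\|x_t\|\lesssim\min\{\rho,\mu\tau\}\,\|Qw\|\qquad(t\le T).\tag{C.4}$$
For $\tau_t\ge\tau/5$, it follows that $\|\gamma_t\|\lesssim\|Qw\|$. In this range, Lemmas B.1(b) and C.1 give $\|J_{t+1}-J_t\|\lesssim\eta_t/(\rho\tau)$. Start the second recursion at a time in $[\tau/5,\tau/4]$. For $\tau_t\ge\tau/2$, we obtain
$$\|\gamma_t\|\lesssim\big(e^{-\Omega(\mu/u)}+\min\{1,u/\mu\}\big)\|Qw\|\lesssim\frac u{\mu+u}\|Qw\|.$$
Summing over an eigenbasis gives $\|\nabla R(\bar A_t)\|^2\lesssim\mathsf L(u)\le\mathsf L(k^{-a})\lesssim\Delta(k)$.

If $\rho\ge\rho_0$, Lemma B.2 gives the upper bound, and $\bar A_T^\parallel\asymp\rho$ by localization. If $\rho<\rho_0$, then $\rho=\beta$, because $k_0$ is large. Strong convexity on the tube then gives $\|\bar A_t-\beta Q\|^2\lesssim\Delta(k)$, with the same conclusions.

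For the lower bound, take a small constant $\delta$. If $\mu\le\delta u$, then (C.4) gives $\|x_T\|\le\frac12\bar A_T^\parallel\|Qw\|$, and so $\|\bar A_T^\perp w\|\gtrsim\rho\|Qw\|$. Hence $\|\bar A_T^\perp\|^2\gtrsim\rho^2\mathsf F(\delta u)$. Finally $\mathsf F(\delta u)\gtrsim\Delta(k)$. This follows from Lemma A.1(c) if $\delta u\ge M^{-a}$, and otherwise from Lemma A.1(b), since then $k\asymp M$. ∎

**Lemma C.3 (Convergence of the logit scale).** Suppose $\beta\le L_1\rho$ for a constant $L_1$. If the teacher is rough, or if $H\ge C_*\beta^3\log H$ with $C_*$ large, then $\mathcal E_{\rm CE}(\bar V_T)\lesssim\beta\Delta(k)$.

*Proof.* For a rough teacher, apply (C.2) and (B.4) with $U=\beta\hat V_u$. This gives $\mathcal E_{\rm CE}(\bar V_T)\lesssim\beta\mathsf K(u)\asymp\beta k^{1-b}$.

For a smooth teacher, let $v=k^{-a}$, so that $\|\hat V_v\|^2\le\mathsf K(v)/v\lesssim1$. For $\tau_s\ge\tau/2$, use the comparator $U=\bar V_s+(\beta-\bar A_s^\parallel)\hat V_v$. By Lemmas A.1(c) and C.2, $\|UB-\beta Q\|^2\lesssim\beta^2\Delta(k)\lesssim1$. By (B.4), $\|U-\bar V_s\|^2\lesssim\beta^3\mathcal E_{\rm CE}(\bar V_s)$. So (C.2) gives
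$$\mathcal E_{\rm CE}(\bar V_t)\lesssim\beta\Delta(k)+\frac{\beta^3}{H_t-H_s}\,\mathcal E_{\rm CE}(\bar V_s).$$
Iterate over blocks whose length is a large multiple of $\beta^3$. This yields $\mathcal E_{\rm CE}(\bar V_T)\lesssim\beta\Delta(k)+e^{-\Omega(H/\beta^3)}$. Since $\Delta(k)\ge\tau^{-2}$, the last term is absorbed. ∎

## D Empirical Gradient Descent

Assume (3), and put
$$\nu=\sqrt{k/N},\qquad\epsilon=\sqrt{\rho k/N}\le\Lambda^{-13},\qquad G_t=\nabla^2\mathcal R(\bar V_t),\qquad P_t=G_t+\tau_t^{-1}I.$$
Note that $\Lambda$ is large, because $k_0$ is large. Define
$$\|V\|_t^2=\rho_t^{-1}|VB|_{\rho_t}^2+\tau_t^{-1}\|V\|^2\asymp\langle V,P_tV\rangle .$$
Let $\|\cdot\|_{t*}$ be the dual norm, and $\|\cdot\|_{t\to t*}$ the corresponding operator norm. These norms are equivalent at times with $\tau_s\asymp\tau_t$. Lemmas B.1(a) and C.1 give
$$\|G_{t+1}-G_t\|_{t\to t*}+\|P_{t+1}-P_t\|_{t\to t*}\lesssim\eta_t/\tau_t.\tag{D.1}$$

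### D.1 The linearized dynamics

Let $\Phi(t,s)=(I-\eta_{t-1}G_{t-1})\cdots(I-\eta_sG_s)$.

**Lemma D.1 (Smoothing).** For $s\le t\le T$:

(a) $\|\Phi(t,s)V\|_t\lesssim\sqrt{\tau_s/\tau_t}\,\|V\|_s$.

(b) If $\tau_t\le9\tau_s$, then $\|\Phi(t,s)V\|\lesssim(1+\tau_t-\tau_s)^{-1/2}\|V\|_{s*}$.

(c) $\big\|\sum_{s<t}\eta_s\Phi(t,s+1)f_s\big\|_t\lesssim\Lambda\max_{s<t}\|f_s\|_{s*}$.

*Proof.* First let $\tau_t\le9\tau_s$. Put $x_j=\Phi(j,s)V$ and $h_j=\langle x_j,(G_j+\tau_t^{-1})x_j\rangle$. The factor $I-\eta_jG_j$ is a contraction commuting with $G_j$. So (D.1) gives $h_{j+1}\le(1+O(\eta_j/\tau_t))h_j$, and hence $h_t\lesssim h_j$ for $s\le j\le t$. This proves (a) in this range.

Since $\|x_{j+1}\|^2\le\|x_j\|^2-\eta_j\langle x_j,G_jx_j\rangle$, we have $\sum_{s\le j<t}\eta_jh_j\le2\|V\|^2$. Also $h_t\lesssim\|V\|^2$. Therefore
$$\|\Phi(t,s)V\|_t\lesssim(1+\tau_t-\tau_s)^{-1/2}\|V\|.\tag{D.2}$$
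The same argument applies to the reversed product, which is the adjoint. Duality then gives (b). Splitting the interval near its midpoint and combining (b) with (D.2) gives
$$\|\Phi(t,s)V\|_t\lesssim(1+\tau_t-\tau_s)^{-1}\|V\|_{s*}.$$

Now let $\tau_t>9\tau_s$. Split at times in $[2\tau_s,3\tau_s]$ and $[\tau_t/3,\tau_t/2]$. Each factor is a Euclidean contraction. Applying (D.2) to the last factor proves (a), since $\|V\|\le\sqrt{\tau_s}\|V\|_s$. Applying also (b) to the first factor gives $\|\Phi(t,s)V\|_t\lesssim(\tau_s\tau_t)^{-1/2}\|V\|_{s*}$. Summing the two kernel bounds against $\eta_s$ proves (c). ∎

### D.2 Score fluctuation

Let $\Xi_t$ stack the matrices $\rho_t(\hat V_{u_t}B-Q)$ and $(W+u_t)^{-1/2}B$. By (A.1) and (C.1), $\|\Xi_t\|^2\lesssim k$. For all $V$ and $g$,
$$|(Vz)_{cd}|\lesssim\sqrt{\rho_t}\,\|V\|_t\,\big(\rho_t|m_{cd}|+\|\Xi_tg\|\big).\tag{D.3}$$
To see this, normalize $\rho_t\|V\|_t^2=1$, and put $\sigma=(VB)^\parallel$ and $V'=V-\sigma\hat V_{u_t}$. Then $|\sigma|\le\rho_t$, and (C.1) gives $\|V'(W+u_t)^{1/2}\|\lesssim1$. Now use
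$$Vz=\sigma Qg+\sigma(\hat V_{u_t}B-Q)g+V'z.\tag{D.4}$$

Let $\xi_t=\nabla\widehat{\mathcal R}(\bar V_t)-\nabla\mathcal R(\bar V_t)$. A single gradient acts by $\nabla\ell[V]=\sum_{d\ne y}p_d(Vz)_{dy}$. From (D.3), the bound $p_c^*p_d\le\omega_{cd}$ and (B.3),
$$\mathbb E\|\nabla\ell(\bar V_t)\|_{t*}^n\lesssim\rho_t^{-1}(\rho_tk)^{n/2}\qquad(n=2,4).$$
The increment $\nabla\ell(\bar V_{t+1})-\nabla\ell(\bar V_t)$ obeys the same bound with an extra factor $(\eta_t/\tau_t)^n$. For this, integrate the single-sample Hessian along the step, and use $(p_cp_d)^n\le\omega_{cd}$, Cauchy–Schwarz, (B.3) and Lemma C.1. Expanding the fourth moment of an average of independent centered vectors, and using $\rho\le N$, gives
$$\big(\mathbb E\|\xi_t\|_{t*}^4\big)^{1/4}\lesssim\nu,\qquad\big(\mathbb E\|\xi_{t+1}-\xi_t\|_{t*}^4\big)^{1/4}\lesssim\nu\eta_t/\tau_t.\tag{D.5}$$

Define the linear response by $Z_0=0$ and $Z_{t+1}=(I-\eta_tG_t)Z_t-\eta_t\xi_t$. It has mean zero.

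**Lemma D.2 (Two-sided variance).** For all $t\le T$, $\mathbb E\|Z_t\|_t^4\lesssim\nu^4$. Moreover, $\mathbb E\|(Z_TB)^\perp\|^2\asymp\rho k/N$.

*Proof.* Put $U_t=P_t^{-1}\xi_t$. Then
$$Z_{t+1}+U_{t+1}=(I-\eta_tG_t)(Z_t+U_t)+(U_{t+1}-U_t)-\eta_tU_t/\tau_t .$$
By (D.1) and (D.5), the last two terms have $\|\cdot\|_t$-norm $O(\nu\eta_t/\tau_t)$ in $L^4$. Lemma D.1(a) bounds the $L^4$ norm of $\|Z_t+U_t\|_t$ by a constant times
$$\nu\Big(1+\sum_{s<t}\frac{\eta_s}{\sqrt{\tau_s\tau_t}}\Big)\lesssim\nu.$$
Since $\|U_t\|_t\asymp\|\xi_t\|_{t*}$, both upper bounds follow.

For the lower bound, consider the velocity $Y_t=G_tZ_t+\xi_t$. It satisfies
$$Y_{t+1}=(I-\eta_tG_t)Y_t+(G_{t+1}-G_t)Z_{t+1}+\xi_{t+1}-\xi_t .$$
Start at a time in $[\tau/3,\tau/2]$. In $L^2$, the initial value has dual norm $O(\nu)$ and the forcing has dual norm $O(\nu\eta_t/\tau)$. Lemma D.1(b) gives $\mathbb E\|Y_T\|^2\lesssim\nu^2/\tau$.

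Take $X$ from (A.2), with $A=\bar A_T$ and $n=\lfloor\delta k\rfloor$ for a small constant $\delta$. Independence and Lemma B.1(c) give
$$\mathbb E\|\xi_TX\|^2=\frac nN\,\mathbb E\|p(\bar A_Tg)-\mathbf e_y\|^2\gtrsim\delta\,\frac k{\rho N}.$$
Since $k^a\le\tau/\rho$,
$$\mathbb E\|Y_TX\|^2\lesssim\frac{n^ak}{N\tau}\le\delta^a\frac k{\rho N}.$$
The constants in these two bounds do not depend on $\delta$. As $a>1$, a small $\delta$ gives $\mathbb E\|(G_TZ_T)X\|^2\gtrsim k/(\rho N)$.

The columns of $B^\top X$ are orthonormal and orthogonal to the rows of $\bar A_T$ and $Q$. Integration by parts along them gives
$$(G_TZ_T)X=J(\bar A_T)(Z_TB)^\perp B^\top X.$$
This has norm $O(\rho^{-1}\|(Z_TB)^\perp\|)$, which proves the lower bound. ∎

### D.3 Nonlinear response

**Lemma D.3 (Linearization).** On an event $\mathcal B$ of probability at least $1-e^{-10\Lambda}$,
$$\|V_T-\bar V_T\|_T\le\Lambda^3\nu,\qquad\|V_T-\bar V_T-Z_T\|_T\lesssim\nu/\Lambda .$$

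*Proof.* Let $V_t^{(i)}$ be GD on $\widehat{\mathcal R}-\ell_i/N$. It is independent of sample $i$. Write $\bar A_t=\sigma_tQ+F_t$ as in Lemma C.1.

*Step 1: single samples.* With probability at least $1-e^{-20\Lambda}$, for all $i,t,d$,
$$\|F_tg_i\|\lesssim\sqrt\Lambda,\qquad\|\Xi_tg_i\|\lesssim\sqrt{k\Lambda},\qquad\rho_t\,m_{y_id}(g_i)\ge-O(\Lambda),\tag{D.6}$$
and
$$\|E^\perp g_i\|\lesssim\sqrt\Lambda\,\|E^\perp\|\quad\text{for }E=(V_t^{(i)}-\bar V_t)B.\tag{D.7}$$
These follow from Gaussian tails, the bound $p^*_c\le e^{\beta m_{cd}}$, and a union bound.

Put $\delta=\Lambda^4\epsilon$. Call $V$ *close at time $t$* if
$$|((V-\bar V_t)z_i)_{cd}|\le\delta\,(1+\rho_t|m_{cd}(g_i)|)\qquad\text{for all }i,c,d.$$
The close points form a convex set containing $\bar V_t$. Let $w_{cd}=\exp(-\rho_t|m_{cd}|/(4L\Lambda))$.

Fix a sample satisfying (D.6) and a close point. If $m_{cd}\ge0$, then
$$p_d\le\min\big\{1,e^{-\rho_tm_{cd}/(2L)+O(\sqrt\Lambda)}\big\}\lesssim w_{cd}^2,$$
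because $\min\{1,e^x\}\le e^{x/\Lambda}$. In particular $p_cp_d\lesssim w_{cd}^2$ for all pairs. Also $w_{cd}(1+\rho_t|m_{cd}|)\lesssim\Lambda$. Together with (D.3) and (D.6), this gives
$$\|\nabla\ell_i(V)\|_{t*}\lesssim\Lambda\sqrt{\rho k}.\tag{D.8}$$
Let $h=(V-\bar V_t)z_i$. Along the segment from $\bar V_t$ to $V$, the derivative of $p_cp_d$ is $p_cp_d\sum_ep_e(h_{ce}+h_{de})$. Since $p_cp_dp_e\le\sqrt{p_cp_d}\sqrt{p_cp_e}$, and symmetrically in $c,d$,
$$\big|p_cp_d(Vz_i)-p_cp_d(\bar V_tz_i)\big|\lesssim\delta\Lambda\,w_{cd}(g_i).\tag{D.9}$$

*Step 2: concentration.* We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Suppose i.i.d. matrices $Y_i$, of dimensions $O(M)$, satisfy $\|Y_i\|_{\rm op}\le R_0$ and $\|\mathbb EY_iY_i^\top\|_{\rm op},\|\mathbb EY_i^\top Y_i\|_{\rm op}\le\varsigma^2$. Then their average is within $O(\varsigma\sqrt{\Lambda/N}+R_0\Lambda/N)$ of its mean, with probability at least $1-e^{-20\Lambda}$.

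Work in coordinates orthonormal for $\|\cdot\|_t$, and multiply each summand by the indicator that its sample satisfies (D.6). By Cauchy–Schwarz, this changes the means by $O(N^{-2})$. There are three kinds of summand.

- The gradients at $\bar V_t$ obey (D.8) and have second moment $O(k)$.
- The Hessians at $\bar V_t$ are positive semidefinite, have norm $O(\rho k\Lambda^2)$ by (D.3), and have mean $O(1)$.
- The forms $V\mapsto w_{cd}(Vz)_{cd}^2$ have norm $O(\rho k\Lambda^2)$. Their mean is $O(\Lambda^3)$, since $\mathbb E[w_{cd}(1+\rho_t|m_{cd}|)^2]\lesssim\Lambda^3/\rho_t$.

So, simultaneously for all $t,c,d$ and $V$,
$$\|\xi_t\|_{t*}\lesssim\Lambda\nu,\qquad\|\nabla^2\widehat{\mathcal R}(\bar V_t)-G_t\|_{t\to t*}\lesssim\Lambda^3\epsilon,\qquad\frac1N\sum_iw_{cd}(g_i)(Vz_i)^2_{cd}\lesssim\Lambda^3\|V\|_t^2 .$$
Let $\mathcal B$ be the intersection of the events in Steps 1 and 2. On $\mathcal B$, (D.9) shows that every close point satisfies
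$$\|\nabla^2\widehat{\mathcal R}(V)-G_t\|_{t\to t*}\lesssim\Lambda^8\epsilon.\tag{D.10}$$

*Step 3: induction.* On $\mathcal B$, we prove for all $t$ that
$$\|V_t-\bar V_t\|_t\le\Lambda^3\nu,\qquad\max_i\|V_t-V_t^{(i)}\|_t\le\Lambda^3\sqrt{\rho k}/N.\tag{D.11}$$
This holds at $t=0$. Whenever it holds, $V_t$ and all $V_t^{(i)}$ are close. To check the condition at sample $j$, pass through $V_t^{(j)}$. By (D.7), the difference $V_t^{(j)}-\bar V_t$ contributes $O(\Lambda^{7/2}\epsilon)(1+\rho_t|m_{cd}|)$. By (D.3), the remaining difference contributes $O(\Lambda^{7/2}\epsilon^2)(1+\rho_t|m_{cd}|)$.

Suppose (D.11) holds up to time $t$. Integrating (D.10) along segments gives, for $s\le t$,
$$V_{s+1}-\bar V_{s+1}=(I-\eta_sG_s)(V_s-\bar V_s)-\eta_s\xi_s+\eta_sf_s,$$
$$V_{s+1}-V^{(i)}_{s+1}=(I-\eta_sG_s)(V_s-V_s^{(i)})-\frac{\eta_s}N\nabla\ell_i(V_s^{(i)})+\eta_sf_s^{(i)},$$
where $\|f_s\|_{s*}\lesssim\Lambda^{11}\epsilon\nu$ and $\|f_s^{(i)}\|_{s*}\lesssim\Lambda^{11}\epsilon\sqrt{\rho k}/N$. By Lemma D.1(c), (D.8) and $\epsilon\le\Lambda^{-13}$, the two quantities in (D.11) at time $t+1$ are $O(\Lambda^2\nu)$ and $O(\Lambda^2\sqrt{\rho k}/N)$. This closes the induction.

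Finally, $V_t-\bar V_t-Z_t$ is driven by $f_s$ alone. Its norm is $O(\Lambda^{12}\epsilon\nu)=O(\nu/\Lambda)$. ∎

## E Proofs of the Scaling Theorems

### E.1 Proof of Theorem 2

By (1), $\Delta(k)\lesssim k^{-a\bar q}\le\rho^{-2}$. With (3), this gives $N^{-1}\le\Theta\lesssim1/\rho$.

The complement of $\mathcal B$ is negligible. Indeed, $\|V_T\|\lesssim HN^{-1}\sum_i\|z_i\|$ and $R(A)\lesssim1+\|A\|$. So each metric has second moment $O(T^2)$, and Cauchy–Schwarz bounds its contribution off $\mathcal B$ by $O(Te^{-5\Lambda})=O(\Theta^2/N)$.

*Decision metrics.* Put $A_T=V_TB$. On $\mathcal B$, $|A_T-\bar A_T|_\rho\le\Lambda^3\epsilon$ is small. Hence $A_T\in\mathcal T(\rho,2L)$, $A_T^\parallel\asymp\rho$, and $\theta(A_T)\asymp\|A_T^\perp\|/\rho$. By Lemma D.3,
$$\|A_T^\perp\|/\rho=Y+O(\Theta/\Lambda),\qquad Y=\|\bar A_T^\perp+(Z_TB)^\perp\|/\rho .$$
As $Z_T$ is centered, Lemmas C.2 and D.2 give $\mathbb EY^2\asymp\Theta^2$ and $\mathbb EY^4\lesssim\Theta^4$. By Paley–Zygmund, $Y\gtrsim\Theta$ with probability bounded below. Proposition 1 now gives both decision laws.

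*Cross-entropy when $\beta>L_1\rho$.* On $\mathcal B$, Lemma B.1(c) gives $R(A_T)\asymp1/\rho$. Since $R^*\lesssim1/\beta$, a large constant $L_1$ gives $\mathbb E\,\mathcal E_{\rm CE}(V_T)\asymp1/\rho$.

A smooth teacher with $H\le c_*\beta^3$ falls in this case when $c_*$ is small, and then $1/\rho\asymp H^{-1/3}+M^{-a/2}$. For a rough teacher, $\rho<\beta$ implies $\rho^{-2}=k^{1-b}$. For a smooth teacher with $H\ge C_*\beta^3\log H$, it implies $\rho^{-2}=M^{-a}\le\Delta(k)$. In both of these cases, $\min\{\Theta,\beta\Theta^2\}\asymp1/\rho$.

*Cross-entropy when $\beta\le L_1\rho$.* On $\mathcal B$, (B.4) gives
$$\|A_T^\perp\|^2/\beta\lesssim\mathcal E_{\rm CE}(V_T)\lesssim\mathcal E_{\rm CE}(\bar V_T)+\|V_T-\bar V_T\|_T^2 .$$
By Lemmas C.3, D.2 and D.3 and the bounds on $Y$, the expectation is $\asymp\beta\Theta^2$. This is the claimed rate, because $\beta\Theta\lesssim1$.

The population statements follow from the same argument with $A_T=\bar A_T$ and $Z_T=0$. ∎

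### E.2 Proof of Theorem 4

Put $n=N^{2/(a+2)}$ and $r=N^{a/(a+2)}$, so that $nr=N$ and $r^2=n^a$. Let $\zeta=N^\varepsilon$ and $\bar r=r\zeta^a$. We will choose constants $\alpha_1,\alpha_2\ge a+1$ depending only on $a$. We show that, for every sufficiently small fixed $\varepsilon>0$,
$$\theta(V_TB)\gtrsim\zeta^{-a\alpha_1-a}/r$$
with probability tending to one. Proposition 1 then proves the theorem.

If $M\le n\zeta^{\alpha_1}$, this follows from $\theta^2\ge\mathsf F(0)\gtrsim M^{-a}$. So assume $M>n\zeta^{\alpha_1}$. For large $N$ we have $H\ge r^3/\zeta$, and every fixed power of $\Lambda$ is $o(\zeta)$. All estimates below hold with probability tending to one.

Let $\gamma_i$ be the gap between the two largest entries of $Qg_i$, and let $I(x)=\{i:\gamma_i\le x\}$. The patch construction and a union bound over pairs give $\Pr(\gamma_i\le x)\asymp\min\{x,1\}$. Chernoff bounds at dyadic $x$ give
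$$|I(x)|\asymp N\min\{x,1\}\qquad\text{for all }x\ge1/(2\bar r).$$
The components of all $g_i$ in the row space of $Q$ have norm $O(\sqrt\Lambda)$. By (G1), the empirical covariance of $z$ has norm at most $2\|W\|_{\rm op}$, so (C.2) applies to $\widehat{\mathcal R}$.

*Step 1: the norm, training loss and gradient are small.* Let $l=\lfloor n\zeta\rfloor$ and $v=l^{-a}$. Take $X$ with $l$ columns from (A.2), with $A=0$, and put $\tilde g_i=X^\top z_i$. Define
$$U=r\hat V_v+\frac1l\sum_{i\in I(1/r)}(\mathbf e_{y_i}-\mathbf 1/C)\,\tilde g_i^\top X^\top .$$
We have $r\|\hat V_vB-Q\|\lesssim\zeta^{-a/2}$ and $|I(1/r)|\asymp n$. The $\tilde g_i$ are independent of the teacher scores. So Gaussian tails give, uniformly in $j$,
$$Uz_j=rQg_j+(\mathbf e_{y_j}-\mathbf 1/C)\,\mathbf 1\{j\in I(1/r)\}+O\big(\sqrt{\Lambda/\zeta}\big).$$
Thus $U$ separates the sample with margin at least $1/2$. Also $\|U\|\lesssim r+l^{a/2}\lesssim r\zeta^{a/2}$.

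Apply (C.2) with comparator $4\Lambda U$, whose training loss is $O(1/H)$. It gives $\|V_t\|=o(\bar r)$ and $\widehat{\mathcal R}(V_t)\lesssim\bar r^2/H_t$ for $1\le t\le T$. Gradient norms are nonincreasing, so descent over the second half of training gives $\|\nabla\widehat{\mathcal R}(V_T)\|\lesssim\bar r/H$. Hence
$$\widehat{\mathcal R}(V_T)\lesssim\zeta^{2a+1}/r,\qquad\|\nabla\widehat{\mathcal R}(V_T)\|\lesssim\zeta^{a+1}/r^2.\tag{E.1}$$

*Step 2: a small angle forces a small perturbation on the sample.* Put $A=V_TB$, and suppose that $\theta(A)\le\zeta^{-\alpha_1}/\bar r$. Then $\sigma=A^\parallel\in(0,\bar r]$ and $\|A^\perp\|\le\zeta^{-\alpha_1}$.

Now let $v=(n\zeta^{\alpha_1})^{-a}$, so that $\mathsf K(v)\asymp v$. Let $\Xi$ stack $v^{-1/2}(\hat V_vB-Q)$ and $(W+v)^{-1/2}B$. The decomposition (D.4), at ridge level $v$, gives
$$A^\perp=\Psi\Xi,\qquad\|\Psi\|^2\lesssim\|A^\perp\|^2+\bar r^2v,\qquad\|\Xi\|_{\rm op}\lesssim1,\qquad\|\Xi\|^2\lesssim n\zeta^{\alpha_1}.$$
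The matrix $\Xi$ does not depend on the sample. Condition on the teacher scores, and apply (G1) to each of the at most $N$ nonempty sets $I(x)$. The matrix with columns $\Xi g_i$, $i\in I(x)$, then has squared operator norm $O(\Lambda|I(x)|+n\zeta^{\alpha_1})$. For $x\ge1/(2\bar r)$ we have $|I(x)|\gtrsim n\zeta^{-a}$, so
$$\sum_{i\in I(x)}\|A^\perp g_i\|^2\lesssim\delta^2|I(x)|,\qquad\delta^2=\zeta^{a-\alpha_1}+\zeta^{3a-(a-1)\alpha_1}.\tag{E.2}$$
Since $a>1$, a large $\alpha_1$ makes $\delta$ smaller than any prescribed negative power of $\zeta$.

By (E.2), at least half of the points in $I(1/\sigma)$ have loss $\gtrsim1$. So (E.1) forces $\sigma\gtrsim r\zeta^{-2a-1}$. Round $\sigma$ to the nearest $\sigma'\in N^{-1}\mathbb Z$. For small $\varepsilon$, (E.2) remains true with $A-\sigma'Q$ in place of $A^\perp$.

*Step 3: the gradient is then too large.* Take a new $X$ from (A.2), with $l=\lfloor n\zeta^{-\alpha_2}\rfloor$ columns, and again put $\tilde g_i=X^\top z_i$. Then
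$$\nabla\widehat{\mathcal R}(V_T)X=\frac1N\sum_i\big(p(\sigma'Qg_i)-\mathbf e_{y_i}\big)\tilde g_i^\top+\frac1N\sum_i\big(p(Ag_i)-p(\sigma'Qg_i)\big)\tilde g_i^\top .$$
Fix a grid value $\sigma'$ and condition on the teacher scores. The first term has $l$ independent Gaussian columns, each with second moment $\gtrsim|I(1/\sigma')|/N^2$. By (G2) and a union bound over the grid, its norm is $\gtrsim\sqrt{l/(\bar rN)}\gtrsim\zeta^{-(\alpha_2+a)/2}/r$.

Split the second term into $O(\Lambda)$ shells: $I(1/\sigma')$ for $j=0$, and $I(2^j/\sigma')\setminus I(2^{j-1}/\sigma')$ for $j\ge1$. On shell $j$,
$$\|p(Ag_i)-p(\sigma'Qg_i)\|\lesssim2^{-j}\|(A-\sigma'Q)g_i\|.$$
Indeed, either the perturbation exceeds $2^{j-3}$, or the softmax Jacobian is $O(e^{-2^{j-2}})$ along the segment. By (G1) and $l\le N/\bar r$, the matrix with columns $\tilde g_i$, $i\in I(x)$, has squared operator norm $O(Nx)$ for all $x\ge1/(2\bar r)$. With (E.2), each shell contributes $O(\delta/\sigma)$. The second term is therefore $O(\delta\zeta^{2a+2}/r)$.

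By (E.1) and $\|X\|_{\rm op}\lesssim l^{a/2}$, the left side has norm $O(\zeta^{a+1-a\alpha_2/2}/r)$. We conclude that
$$\zeta^{-(\alpha_2+a)/2}\lesssim\zeta^{a+1-a\alpha_2/2}+\delta\zeta^{2a+2}.$$
Since $a>1$, this is false for large $N$ once we choose $\alpha_2$ large and then $\alpha_1$ large. Hence $\theta(A)>\zeta^{-\alpha_1}/\bar r$. ∎

### E.3 Proofs of the corollaries

For $\beta=\infty$ and a smooth teacher, (1) gives $k=\min\{M,(1+H)^{2/(3a)}\}$ and $\rho=k^{a/2}$. Theorem 2 then states that, if $N\ge k^{1+a/2}\Lambda^{26}$,
$$\mathbb E\,\mathcal E_{\rm CE}\asymp k^{-a/2},\qquad(\mathbb E\,\mathcal E_{01})^2\asymp k^{1-b}+\frac{k^{1-a}}M+\frac{k^{1-a/2}}N.\tag{E.3}$$

*Corollary 3.* In the stated range, $k\asymp H^{2/(3a)}$ and the sample condition holds. Since $M\ge N$, the last term in (E.3) dominates the middle term. Substitution gives the two rates. ∎

*Corollary 5(i).* Corollary 3 attains loss $N^{-a/(a+2)+o(1)}$ at the end of its range. It also shows that this rate requires $H\ge N^{3a/(a+2)-o(1)}$. For such horizons, Theorem 4 and Proposition 1 give
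$$N^{-a/(a+2)-o(1)}\le\mathbb E\,\mathcal E_{01}\lesssim\mathbb E\,\mathcal E_{\rm CE}.$$
This proves the first two claims. The horizon $N^{3a/(2b-a)}$ lies in the range of Corollary 3, because $b>a+1$, and it balances the two error terms. Finally, $(b-1)/(2b-a)>a/(a+2)$ is equivalent to $(2-a)(b-a-1)>0$.

*Corollary 5(ii).* Every admissible triple has $M\ge k$, $N\ge k^{1+a/2}$ and $T\gtrsim k^{3a/2}$. So $\mathcal C\gtrsim k^{2a+2}$, and the loss is $\gtrsim\mathcal C^{-a/(4a+4)}$. This exponent is attained exactly when all three inequalities are tight up to $\mathcal C^{o(1)}$. By (E.3), this gives the first row.

For expected error $e$, (E.3) requires
$$k\gtrsim e^{-2/(b-1)},\qquad M\gtrsim k^{1-a}e^{-2},\qquad N\gtrsim k^{1-a/2}e^{-2}.$$
Hence $\mathcal C\gtrsim k^2e^{-4}\gtrsim e^{-4b/(b-1)}$. All these bounds are tight for $M\asymp k^{b-a}$, $N\asymp k^{b-a/2}$ and $T\asymp k^{3a/2}$. This triple is admissible because $b>a+1$, and it gives the second row. ∎
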